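\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Universality of Representer Sketches via the Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Representer Sketch replaces a neural network by a table. A query reads one counter
per row through locality sensitive hashing and returns a median of means. Liu, Coleman
and Shrivastava proved that such sketches are universal, with no bound on their size.
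We show that their route, which passes through a weighted kernel sum, cannot certify
error $\eps$ for one ReLU neuron with fewer than $e^{\Omega(1/\eps)}$ counters when the
dimension is large and the hash family is fixed. We then remove this barrier by using
the median as a hidden layer. Every two-layer ReLU network of path norm $B$ on the unit
ball, of any width and input dimension, has a sketch with $O((B/\eps)^4)$ counters under
the original query algorithm. If each group is weighted by the square root of its size,
$O((B/\eps)^2\log^2(B/\eps))$ counters suffice. For smooth activations the logarithms
disappear, and the bound matches a lower bound that holds for every readout. One more
factor of $\widetilde O(d)$ makes the approximation uniform over all queries, and
iterating the readout handles any fixed depth.
\end{abstract}

\section{Introduction}

A device with little memory may be unable to hold a trained network, yet able to hash
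its input and read a small table. Liu, Coleman and Shrivastava~\cite{LCS} proposed to do
inference in this way. Their Representer Sketch is an array $S$ with $L$ rows and $R$
columns. On a query $q$ it reads $S[l,h_l(q)]$ for $l=1,\dots,L$, where the $h_l$ are
independent locality sensitive hash (LSH) functions. It averages these values in groups
and returns the median $Z(q)$ of the averages.

\textbf{The Existing Guarantee:} Let $\K$ be the collision probability of the hash
family. The main result of~\cite{LCS} has two halves. First, for Euclidean LSH, every
continuous function on a compact set is a uniform limit of sums
$f_K=\sum_i\alpha_i\K(x_i,\cdot)$ \cite[Theorem~3]{LCS}. Second, the sketch of such a sum
satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:old}
 |Z(q)-f_K(q)|\le 6\tilde f_K(q)\sqrt{\frac{\log(1/\delta)}{L}},
 \qquad \tilde f_K(q)=\sum_i|\alpha_i|\sqrt{\K(x_i,q)}
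\end{equation}
\cite[Theorem~2]{LCS}. We have inserted the absolute values that signed weights require.
The first half gives no control of $\tilde f_K$, so the size needed for a network is left
open. No sharper analysis of the first half can give a polynomial size: for a single
neuron, $R\tilde f_K^2$ must already be exponential in $1/\eps$.

\textbf{Our Proposal:} In \eqref{eq:old} all groups estimate the same number, and the
median serves only to reduce the failure probability. We give different groups different
jobs. Some compare a single neuron with a threshold, and the others hold evenly spaced
constants. The median of this mixture is exactly a scaled sum of the comparison results.
The query algorithm thus contains a nonlinear layer that the kernel analysis does not use.

\textbf{Contribution:} We prove an end-to-end universality theorem with an explicit and
nearly optimal sketch size. The hash functions are independent of the network, and $R=2$
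is allowed throughout.
\begin{itemize}
\item We extend the rate $L^{-1/2}$ from weighted kernel sums to nonlinear sums
$\sum_i\varphi_i(\K(x_i,q))$ with smooth $\varphi_i$, for every hash family. Corners in
$\varphi_i$ cost a factor $\log L$ (Theorem~\ref{thm:sum}).
\item We deduce size bounds for two-layer networks that are free of the width and, for
each fixed query, of the dimension (Theorem~\ref{thm:net}). An iterated readout gives
$\widetilde O(\eps^{-2})$ rows at every fixed depth (Theorem~\ref{thm:deep}).
\item We show that a readout which only averages needs $e^{\Omega(1/\eps)}$ counters
(Theorem~\ref{thm:mean}), and that every readout needs
$L\log R=\Omega(\eps^{-2}\log(1/\delta))$ (Theorem~\ref{thm:any}).
\end{itemize}

\section{Related Work}

\subsection{Approximating and Compressing Neural Networks}
Sampling neurons in proportion to their weights goes back to Maurey and
Barron~\cite{Barron}. It leaves $O(\eps^{-2})$ neurons, each with $d$ parameters. Daniely
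and Granot~\cite{DG} compress two-layer networks much further, using a chain of
estimators of increasing accuracy and decreasing probability. Their description length is
quadratic in the norm bound, up to logarithms of quantities such as the dimension and the
number of queries. A bit count near $\eps^{-2}$ is therefore not new by itself. Their
decoder rebuilds weight vectors and applies the activation to inner products with the
query. Ours sees the query only through fixed hash functions and takes a median of means.
Like theirs, our allocation of effort is a form of multilevel Monte Carlo~\cite{Giles}.
Syed and Wang~\cite{SW} study the repeatedly nested version.

Linear combinations of fixed or random features are known to approximate neurons
poorly~\cite{Barron,YS,WL}; see~\cite{Barzilai} for a recent separation of learned from
fixed features. The standard dimension-free kernel approximation of a ReLU has norm
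$2^{O(1/\eps)}$~\cite{GKKT}. Theorem~\ref{thm:mean} is a version of this known
obstruction, proved in the form that we need.

\subsection{Locality Sensitive Hashing}\label{sec:lsh}
The Euclidean hash of Datar et al.~\cite{DIIM} is
$x\mapsto\lfloor(\ip ax+b)/r\rfloor$, with $a$ standard Gaussian and $b$ uniform on
$[0,r)$. Two points at distance $u$ collide with probability $k(u)=\E(1-u|G|/r)_+$, where
$G$ is standard normal. Following~\cite{CS,LCS}, we concatenate $K$ such hashes and send
the result to $[R]=\{1,\dots,R\}$, $R\ge2$, by a uniform pairwise independent map. The
collision probability becomes
\[
 \kappa(u)=1/R+(1-1/R)\,k(u)^K .
\]
Queries lie in the unit ball $\mathbb B^d$. Before hashing we apply the lift
$T(q)=(q,\sqrt{1-\|q\|^2})$ of Neyshabur and Srebro~\cite{NS}. It is a fixed injective
transform, as permitted by~\cite[Corollary~1]{LCS}. We call the resulting family on
$\mathbb B^d$ \emph{lifted L2 LSH}.

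\subsection{Sketches for Kernel Sums}
The Representer Sketch is a weighted form of the RACE sketch of Coleman and
Shrivastava~\cite{CS}. They also suggest estimating nonlinear functions of $\K$ by Taylor
series, without error bounds~\cite[Section~4.3]{CS}. Theorem~\ref{thm:sum} gives bounds
for that task by a different construction. Coresets~\cite{PT} and multi-resolution
hashing~\cite{CSim} handle other kernel sums, but they retain data points.

\section{Representer Sketch with the Median as a Hidden Layer}

The construction has two ingredients. The first makes the median add up votes. The second
writes a nonlinear function of a collision probability as an inexpensive mixture of votes.
Logarithms are natural, and all proofs are in the appendix.

\subsection{Ingredient 1: A Median That Adds}

\begin{definition}[Layout and readout]\label{def:readout}
A \emph{layout} partitions the rows into groups whose sizes have the form $m_0 4^j$, with
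$j\ge0$. The mean of a group $G$ is $Y_G(q)=|G|^{-1}\sum_{l\in G}S[l,h_l(q)]$. The output
$Z(q)$ is the median of the list in which $Y_G(q)$ appears $\sqrt{|G|/m_0}$ times.
\end{definition}

With equal groups this is the query algorithm of~\cite{LCS}. Our layouts never depend on
the function being sketched, and our lists always have odd length. The next lemma is a
variant of the folklore device of padding a list to move its median.

\begin{lemma}\label{lem:add}
Let $\Lambda>0$, and let $y_1,\dots,y_W$ satisfy $|y_i|>W/\Lambda$. Append the $W+1$
numbers $(2u-W)/\Lambda$, $u=0,\dots,W$. The median of the resulting list is
$\Lambda^{-1}\sum_i\sgn(y_i)$.
\end{lemma}

\subsection{Ingredient 2: Sketches for Nonlinear LSH Kernel Sums}

Among $m$ rows, the number in which $q$ collides with a point $x$ is binomial with
parameter $p=\K(x,q)$. The sign of a group mean can report whether this count reaches a
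threshold. Such threshold tests span all functions of the count. Indeed, every
$\psi:\{0,\dots,m\}\to\R$ satisfies
\begin{equation}\label{eq:thr}
 \psi(z)=\sum_{k=0}^m\beta_k\sgn(z-k+\tfrac12),\qquad
 \beta_0=\frac{\psi(0)+\psi(m)}2,\quad \beta_k=\frac{\psi(k)-\psi(k-1)}2\ \ (k\ge1).
\end{equation}
Put $|\psi|_*=\sum_k|\beta_k|=|\beta_0|+\frac12\TV(\psi)$, where $\TV$ is total variation.
For a \emph{profile} $\varphi:[0,1]\to\R$, define
\[
 \|\varphi\|_{[1]}=|\varphi(0)|+\operatorname{Lip}(\varphi),\quad
 \|\varphi\|_{[2]}=\|\varphi\|_{[1]}+\TV(\varphi'),\quad
 \|\varphi\|_{[3]}=\|\varphi\|_{[1]}+\|\varphi''\|_\infty+\TV(\varphi'').
\]
The second norm allows jumps in $\varphi'$. The third requires $\varphi\in C^2$.

\textbf{Intuition:} A small group is cheap but sees a blurred profile. Passing from $m$
rows to $4m$ rows corrects part of the blur. The correction has small total variation, so
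few groups of the larger size are needed to supply it.

\subsubsection{Theoretical Analysis}
Let $X_n$ count the heads in the first $n$ tosses of a coin of bias $p$. Given
$X_{4m}=z$, the law of $X_m$ is hypergeometric and does not depend on $p$. Define
\[
 \psi_{\varphi,m}(z)=\varphi\big(\tfrac{z}{4m}\big)
   -\E\big[\varphi\big(\tfrac{X_m}{m}\big)\,\big|\,X_{4m}=z\big],\qquad z=0,\dots,4m .
\]
Then
\begin{equation}\label{eq:tel}
 \E\psi_{\varphi,m}(X_{4m})=\E\varphi\big(\tfrac{X_{4m}}{4m}\big)
   -\E\varphi\big(\tfrac{X_m}{m}\big).
\end{equation}
This way of telescoping Bernstein polynomials is used for Bernoulli
factories~\cite{NP,HNP}. We need a bound on the total variation of each increment.

\begin{lemma}\label{lem:var}
For all $m\ge1$, we have $|\psi_{\varphi,m}|_*\le\|\varphi\|_{[2]}/(4\sqrt m)$ and
$|\psi_{\varphi,m}|_*\le\|\varphi\|_{[3]}/(4m)$.
\end{lemma}

\begin{theorem}[Nonlinear Kernel Sums]\label{thm:sum}
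Take any hash family from a set $\mathcal X$ to $[R]$, with collision probability $\K$. Let
\[
 f(q)=\sum_{i=1}^N\varphi_i(\K(x_i,q)),\qquad B_s=\sum_{i=1}^N\|\varphi_i\|_{[s]} .
\]
Let $m,n\ge1$ and $J\ge0$ be integers. In each case below there is a random sketch such
that, for every $q$ and $\delta\in(0,1)$, the bound holds with probability at least
$1-\delta$, where $t=\log(2/\delta)$.
\begin{enumerate}
\item[(a)] With $2n+1$ equal groups of $m$ rows,
 $|Z(q)-f(q)|\le B_1\big(\frac1{2\sqrt m}+\sqrt{2t/n}\big)$.
\item[(b)] With at most $(J+3)4^J$ rows,
 $|Z(q)-f(q)|\le B_2\,2^{-J}\big(\frac12+\sqrt{2(J+1)t}\big)$.
\item[(c)] With at most $4\cdot8^J$ rows,
 $|Z(q)-f(q)|\le B_3\,8^{-J/2}\big(\frac18+2\sqrt t\big)$.
\end{enumerate}
Let $\Pi$ be the number of distinct vectors $(h_1(q),\dots,h_L(q))$, $q\in\mathcal X$.
With $t=5\,\E\log(2\Pi/\delta)$ instead, each bound holds for all $q\in\mathcal X$
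simultaneously with probability at least $1-\delta$.
\end{theorem}

For the last statement we assume that $\mathcal X$ is a standard Borel space and that the
hash is jointly Borel in its seed and its argument. Suprema are then measurable after
completion.

Taking $\varphi_i(p)=\alpha_ip$ gives $B_3=\sum_i|\alpha_i|$. So (c) contains the
worst-case form of \eqref{eq:old}, up to a constant, and extends it to all smooth
profiles with no loss in rate.

\subsection{Bridging the Gap: From Nonlinear Kernel Sums to Neural Networks}

For lifted L2 LSH and a unit vector $x$, the inner product $\ip xq$ is a smooth function
of $\K(x,q)$, and this function does not depend on $d$. A neuron is therefore a single
term of a nonlinear kernel sum. This gives our main result.

\begin{theorem}[Dimension-Free Universality]\label{thm:net}
Use lifted L2 LSH with any parameters $r>0$, $K\ge1$, $R\ge2$. On $\mathbb B^d$ let
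\[
 f(q)=\sum_{i=1}^N a_i\,\sigma(\ip{w_i}q+b_i),\qquad B=\sum_i|a_i|(\|w_i\|+|b_i|).
\]
Let $L\ge1$, $\delta\in(0,1)$ and $t=\log(2/\delta)$. In each case there is a random
sketch with at most $L$ rows such that, for every $q\in\mathbb B^d$, the bound holds with
probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, then with equal groups
 \[|Z(q)-f(q)|\le CB\,(t/L)^{1/4}.\]
\item[(b)] If $\sigma(u)=u_+$ is the ReLU, then
 \[|Z(q)-f(q)|\le CB\log(2L)\sqrt{t/L}.\]
\item[(c)] If $\sigma\in C^3(\R)$ has bounded $\sigma',\sigma'',\sigma'''$, and
 $B'=\sum_i|a_i|(1+|b_i|+\|w_i\|^3)$, then
 \[|Z(q)-f(q)|\le CB'\sqrt{t/L}.\]
\end{enumerate}
With $t=d\log(2dL)+\log(2/\delta)$ instead, the same statements hold for
$\sup_{q\in\mathbb B^d}|Z(q)-f(q)|$. The constant $C$ depends only on $r,K,R$ and, in (c),
on $\sigma$. In (b) and (c) the sketch does not depend on $\delta$.
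\end{theorem}

Two-layer ReLU networks are dense in $C(\mathbb B^d)$~\cite{LLPS}, and any compact set can
be scaled into the ball. So the uniform statement recovers universality of the sketch for
all continuous functions, now with a size bound. If $g$ is uniformly within $\eps$ of a
ReLU network of path norm $B\ge\eps$, then a table with two columns and
$\widetilde O(dB^2/\eps^2)$ rows is uniformly within $2\eps$ of $g$.

Deep networks need not be close to two-layer networks of small norm. To treat them
directly we iterate the readout. Let $\mathcal N_0$ be the set of functions
$\ip wq+b$ on $\mathbb B^d$ with $\|w\|+|b|\le1$. Let $\mathcal N_D$ be the set of finite
sums $\sum_ia_i(g_i)_+$ with $g_i\in\mathcal N_{D-1}$ and $\sum_i|a_i|\le1$. These are
ReLU networks with $D$ hidden layers and path norm at most one. An \emph{iterated readout}
is a fixed rooted tree. Its leaves are the lookups $S[l,h_l(q)]$, one per row. Each
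internal node takes either a mean or a median with fixed multiplicities of odd total.

\begin{theorem}[Deep Networks]\label{thm:deep}
Use lifted L2 LSH. For all $D\ge0$ and $L\ge1$ there is an iterated readout with at most
$L$ leaves, and at most $D+1$ medians on any path, with the following property. Every
$f\in\mathcal N_D$ has a random table such that
\[
 \E\,(Z(q)-f(q))^2\le C_D\,\frac{\log^{2D}(2L)}{L}\qquad\text{for all }q\in\mathbb B^d .
\]
Here $C_D$ depends only on $D,r,K,R$.
\end{theorem}

\subsection{The Whole Recipe}

Algorithm~\ref{alg:build} builds the sketches of Theorem~\ref{thm:sum}, with the following
parameters. We assume $0<B_s<\infty$, since otherwise there is nothing to prove.

\begin{center}
\begin{tabular}{ccccc}
\toprule
Case & $m_0$ & Levels & $n_j$ & $\Lambda$\\
\midrule
(a) & $m$ & $j=0$ only ($J=0$) & $n$ & $n/B_1$\\
(b) & $1$ & $j=0,\dots,J$ & $4^{J-j}$ & $4^J/B_2$\\
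(c) & $1$ & $j=0,\dots,J$ & $8^{J-j}$ & $8^J/B_3$\\
\bottomrule
\end{tabular}
\end{center}

\begin{algorithm}[h]
\caption{Filling the table with voters and a ruler}\label{alg:build}
\begin{algorithmic}
\State \textbf{Input:} terms $(\varphi_i,x_i)$ and parameters $m_0,J,n_0,\dots,n_J,\Lambda$
\State $m_j\gets m_04^j$ and $W\gets\sum_{j=0}^J2^jn_j$
\State $\psi_{i0}(z)\gets\varphi_i(z/m_0)$, and $\psi_{ij}\gets\psi_{\varphi_i,m_{j-1}}$ for $j\ge1$
\State Let $\beta_{ijk}$, $0\le k\le m_j$, be the coefficients of $\psi_{ij}$ in \eqref{eq:thr}
\For{$j=0,\dots,J$ and each of $n_j$ \emph{voter} groups $G$ of $m_j$ new rows}
  \State Independently draw $(i,k)$ with probability $\Lambda|\beta_{ijk}|/(2^jn_j)$, and set $s\gets\sgn\beta_{ijk}$
  \State With the remaining probability, take $(i,k)=(1,0)$ and $s$ uniform in $\{\pm1\}$
  \State $S[l,y]\gets\frac{2s(W+1)}{\Lambda}\big(m_j\mathbf 1[y=h_l(x_i)]-k+\frac12\big)$ for $l\in G$, $y\in[R]$
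\EndFor
\For{$u=0,\dots,W$}
  \State Fill a \emph{ruler} group of $m_0$ new rows with the constant $(2u-W)/\Lambda$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Memory Requirement:} The table has $LR$ counters, but it has a shorter
description. A voter group is determined by $s$, $k$ and one column index per row. The
ruler is determined by the layout and $\Lambda$. Hence $O(L\log R)$ bits and the one
scalar $\Lambda$ suffice. As in~\cite{LCS}, the hash functions are treated as shared
randomness and are not counted.

\textbf{Computation Requirement:} A query takes at most $L$ hash evaluations, $L$ lookups,
$O(L)$ arithmetic operations and one weighted median. The table is computed directly from
the network weights, so no kernel model has to be trained.

\section{Lower Bounds}

\subsection{Averaging Needs Exponential Size}

\begin{theorem}\label{thm:mean}
There is an absolute constant $c>0$ with the following property. Let $0<\eps\le c$ and
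$d\ge\eps^{-2}$. Let $h_1,\dots,h_L$ be any random maps from the unit sphere of $\R^d$ to
$[R]$. Suppose that each unit vector $w$ has a random table $S_w$, which may depend on the
$h_l$, such that $F_w(q)=L^{-1}\sum_lS_w[l,h_l(q)]$ satisfies
\[
 |\E F_w(q)-\ip wq_+|\le\eps,\qquad \E F_w(q)^2\le A^2
\]
for all unit vectors $q$. Then $LRA^2\ge e^{c/\eps}$.
\end{theorem}

This has two consequences. First, root mean square error $\eps$ allows $A=2$. So the plain
mean needs $LR\ge e^{c/\eps}/4$, however the table is filled.

Second, fix a hash family with $R$ columns, and suppose each neuron $\ip w\cdot_+$ is
uniformly within $\eps$ of a kernel sum $f_K$. The single row
$S[y]=\sum_i\alpha_i\mathbf 1[h(x_i)=y]$ has $\E S[h(q)]=f_K(q)$, and Minkowski's
inequality gives $\E S[h(q)]^2\le\tilde f_K(q)^2$. The theorem with $L=1$ yields
\[
 \sup_{w,q}\tilde f_K(q)^2\ge e^{c/\eps}/R .
\]
Thus, for $\delta\le1/2$, the bound \eqref{eq:old} certifies error $\eps$ for all neurons
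and queries only if $LR\ge e^{c/\eps}$. Theorem~\ref{thm:net} is therefore exponentially
better than anything obtainable by choosing the points and weights of a kernel sum and
applying \eqref{eq:old}.

\subsection{Every Readout Needs Quadratically Many Rows}

The next bound is an application of the correlation testing argument of Hadar, Liu,
Polyanskiy and Shayevitz~\cite{HLPS}.

\begin{theorem}\label{thm:any}
Let $\sigma$ be nondecreasing on $[-1,1]$, with $\sigma(v)-\sigma(u)\ge\gamma(v-u)$ for
$0\le u\le v\le1$ and some $\gamma>0$. Let $0<\eps\le1/5$, $0<\delta\le1/8$ and
$d\ge2\eps^{-2}\log(1/\delta)$. Let $h_1,\dots,h_L$ be any random maps from the unit
sphere to $[R]$. Suppose a rule sees $w$, the maps, and $h_1(q),\dots,h_L(q)$. If for all
unit $w,q$ it estimates $\sigma(\ip wq)$ within $\gamma\eps$ with probability at least
$1-\delta$, then
\[
 L\log R\ge\frac{\log(1/\delta)}{100\,\eps^2}.
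\]
\end{theorem}

So for constant $R$ and large $d$, the per-query bound of Theorem~\ref{thm:net}(c) has the
optimal dependence on both $\eps$ and $\delta$ for tanh, the sigmoid and softplus. For the
ReLU, the error in Theorem~\ref{thm:net}(b) is within a factor $O(\log L)$ of optimal.

\subsection{Discussion of Limitations}
We do not know whether the logarithm for the ReLU is necessary, or whether the exponent
$4$ for equal groups can be lowered. We do not prove that the extra factor in the uniform
bound is needed. The lower bounds concern hash functions chosen independently of the
network, so they do not cover the learned projection in the experiments of~\cite{LCS}. For
a linear kernel sum and a query with $\tilde f_K(q)\ll\sum_i|\alpha_i|$, the bound
\eqref{eq:old} can be smaller than ours. Our tables cannot be merged by addition, and we
report no experiments.

\section{Conclusion}
With a fixed hash family, approximating a network by a kernel sum forces an exponential
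size bound. The median already present in the Representer Sketch avoids this cost. It
gives polynomial size under the original query algorithm, and optimal or nearly optimal
size once groups are weighted by the square roots of their sizes.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:add}}
\begin{proof}
Let $W_-$ be the number of negative $y_i$. They lie below all the appended numbers, and
the positive $y_i$ lie above them all. The median is the $(W+1)$-th smallest entry, so it
is the appended number with $u=W-W_-$. Its value is
$(W-2W_-)/\Lambda=\Lambda^{-1}\sum_i\sgn(y_i)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:var}}
\begin{proof}
Write $\psi=\psi_{\varphi,m}$. Since $\psi(0)=\psi(4m)=0$, we have
$|\psi|_*=\frac12\TV(\psi)$. Let $\pi$ be a uniform permutation of $[4m]$, and put
\[
 X_n^z=\#\{l\le n:\pi(l)\le z\}.
\]
The process $(X_n^z)_{n\le4m}$ has the law of $(X_n)$ given $X_{4m}=z$. For each $\pi$ and
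$n$, the map $z\mapsto X_n^z$ is nondecreasing.

\textbf{First bound:} Let $U_z=X_m^z/m$ and $u_z=z/(4m)$. The hypergeometric law gives
$\E U_z=u_z$ and $\operatorname{Var}U_z\le1/(4m)$. In particular, affine profiles give
$\psi=0$. Up to an affine function, $\varphi(p)=\int(p-\theta)_+\,d\varphi'(\theta)$, where
the measure $d\varphi'$ on $(0,1)$ has total variation at most $\TV(\varphi')$. Hence
\[
 \psi=-\int H_\theta\,d\varphi'(\theta),\qquad
 H_\theta(z)=\E(U_z-\theta)_+-(u_z-\theta)_+ .
\]
Jensen's inequality and subadditivity of $x\mapsto x_+$ give
\[
 0\le H_\theta(z)\le\E(U_z-u_z)_+=\tfrac12\E|U_z-u_z|\le\frac1{4\sqrt m}.
\]
Where $u_z\le\theta$, we have $H_\theta(z)=\E(U_z-\theta)_+$, which is nondecreasing in $z$.
Where $u_z>\theta$, we have $H_\theta(z)=\E(\theta-U_z)_+$, which is nonincreasing. So
$H_\theta$ is unimodal and $\TV(H_\theta)\le1/(2\sqrt m)$. Integrating over $\theta$ gives
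$|\psi|_*\le\TV(\varphi')/(4\sqrt m)$.

\textbf{Second bound:} We remove one toss at a time. For $n\ge2$ and $0\le k\le n$, let
\[
 \Delta_n(k)=\E\big[\varphi\big(\tfrac{X_{n-1}}{n-1}\big)\,\big|\,X_n=k\big]
   -\varphi\big(\tfrac kn\big).
\]
This vanishes for $k=0$ and $k=n$. For other $k$, the conditional law of $X_{n-1}/(n-1)$
is supported on $a_k=\frac{k-1}{n-1}$ and $b_k=\frac k{n-1}$. It has mean $k/n$ and variance
\[
 v_k=\frac{(k/n)(1-k/n)}{(n-1)^2}.
\]
Replace $\varphi$ by its quadratic interpolant at $a_k,k/n,b_k$. This shows that
$\Delta_n(k)=v_ke_k$, where $e_k$ is the second divided difference of $\varphi$ at these
points. (This is Aram\u{a}'s classical identity for consecutive Bernstein polynomials.) By
the Hermite--Genocchi formula,
\[
 e_k=\tfrac12\,\E\,\varphi''\big(\lambda_1a_k+\lambda_2k/n+\lambda_3b_k\big),
\]
where $\lambda$ is uniform on the probability simplex. For each $\lambda$ the argument
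increases with $k$. Set $e_0=e_1$ and $e_n=e_{n-1}$. Then
$\|e\|_\infty\le\frac12\|\varphi''\|_\infty$ and $\TV(e)\le\frac12\TV(\varphi'')$. With
$v_0=v_n=0$, we also have $\|v\|_\infty\le\frac1{4(n-1)^2}$ and
$\TV(v)\le\frac1{2(n-1)^2}$. Therefore
\[
 \TV(\Delta_n)\le\|v\|_\infty\TV(e)+\|e\|_\infty\TV(v)\le\frac{\|\varphi\|_{[3]}}{4(n-1)^2}.
\]
Given $X_n$, the first $n$ tosses are independent of the later ones. Telescoping thus gives
\[
 \psi(z)=-\sum_{n=m+1}^{4m}\E\,\Delta_n(X_n^z).
\]
Neither composition with a monotone map nor averaging increases total variation. Since
$\sum_{n>m}(n-1)^{-2}\le2/m$, we obtain $\TV(\psi)\le\|\varphi\|_{[3]}/(2m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sum}}
\begin{proof}
\textbf{The sampling is well defined:} We need
$\sum_i|\psi_{ij}|_*\le2^jn_j/\Lambda$ at each level $j$. In the three cases the right side
equals $B_1$, $B_22^{-j}$ and $B_34^{-j}$. At level zero,
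\[
 |\psi_{i0}|_*\le\tfrac12|\varphi_i(0)+\varphi_i(1)|+\tfrac12\operatorname{Lip}(\varphi_i)
 \le\|\varphi_i\|_{[1]} .
\]
At levels $j\ge1$, apply Lemma~\ref{lem:var} with $m=4^{j-1}$.

\textbf{The output is a sum:} Consider a voter group $G$ at level $j=j(G)$ that drew
$(i,k,s)$. Let $X$ be the number of $l\in G$ with $h_l(q)=h_l(x_i)$. Then
\[
 Y_G(q)=\frac{2s(W+1)}\Lambda\big(X-k+\tfrac12\big).
\]
So $|Y_G(q)|>W/\Lambda$, and the sign of $Y_G(q)$ is $\xi_G(q)=s\sgn(X-k+\frac12)$. Counted
with multiplicity, the voters supply $W$ entries of the list. Lemma~\ref{lem:add} gives,
for every outcome and every $q$,
\begin{equation}\label{eq:Z}
 Z(q)=\frac1\Lambda\sum_{G}2^{j(G)}\xi_G(q).
\end{equation}
The random functions $\xi_G$ are independent, because different groups use different hash
functions and independent draws.

\textbf{Expectation:} Given $(i,k,s)$, the count $X$ is binomial with parameters $m_j$ and
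$p_i=\K(x_i,q)$. Write $\E_p$ for expectation under a coin of bias $p$. The leftover draws
have mean zero, so \eqref{eq:thr} gives
\[
 \E\xi_G(q)=\frac{\Lambda}{2^jn_j}\sum_i\E_{p_i}\psi_{ij}(X_{m_j}).
\]
Summing in \eqref{eq:Z} and using \eqref{eq:tel}, we get
$\E Z(q)=\sum_i\E_{p_i}\varphi_i(X_{m_J}/m_J)$. The variable $X_{m_J}/m_J$ has mean $p_i$
and variance at most $1/(4m_J)$. The Lipschitz bound and Taylor's theorem give, respectively,
\begin{equation}\label{eq:bias}
 |\E Z(q)-f(q)|\le\frac{B_1}{2\sqrt{m_J}},\qquad |\E Z(q)-f(q)|\le\frac{B_3}{8m_J}.
\end{equation}

\textbf{Concentration:} Put $Q=\sum_j4^jn_j$. By Hoeffding's inequality applied to
\eqref{eq:Z}, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
 |Z(q)-\E Z(q)|\le\sqrt{2Qt}/\Lambda .
\end{equation}
The number of rows is $m_0(Q+W+1)$. In case (a), $Q=W=n$. In case (b), $Q=(J+1)4^J$ and
$W+1\le2\cdot4^J$. In case (c), $Q\le2\cdot8^J$ and $W+1\le2\cdot8^J$. Adding
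\eqref{eq:bias} and \eqref{eq:dev} gives the three claims, since $B_1\le B_2$ and
$4^{-J}\le8^{-J/2}$.

\textbf{Uniformity:} Let $\Phi=\Lambda\sup_q|Z(q)-\E Z(q)|$. We use three standard
tools~\cite{BLM}. By symmetrization, with independent uniform signs $\eta_G$,
\[
 \E\Phi\le2\,\E\sup_q\Big|\sum_G\eta_G2^{j(G)}\xi_G(q)\Big| .
\]
Given the hashes and the draws, the vector $(2^{j(G)}\xi_G(q))_G$ takes at most $\Pi$
values, each of Euclidean norm $\sqrt Q$. The sub-Gaussian maximal inequality and Jensen's
inequality give $\E\Phi\le2\sqrt{2Q\,\E\log(2\Pi)}$. Changing one voter group changes
$\Phi$ by at most $2\cdot2^{j(G)}$. By the bounded differences inequality, with probability
at least $1-\delta$,
\[
 \Phi\le\sqrt{2Q}\Big(2\sqrt{\E\log(2\Pi)}+\sqrt{\log(1/\delta)}\Big)
 \le\sqrt{2Q\cdot5\,\E\log(2\Pi/\delta)} .
\]
The last step is Cauchy--Schwarz. Thus \eqref{eq:dev} holds for all $q$ with the larger
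value of $t$. The bound \eqref{eq:bias} is already uniform.
\end{proof}

\subsection{Proof of Theorem \ref{thm:net}}
\begin{proof}
\textbf{Inverting the kernel:} Differentiating $k$ gives
\[
 k'(u)=-\frac1r\,\E\big[|G|\,\mathbf 1\{|G|<r/u\}\big]
 =-\frac1r\sqrt{\frac2\pi}\,\big(1-e^{-r^2/(2u^2)}\big).
\]
This extends to a smooth, strictly negative function on $[0,2]$, and $k>0$. So $\kappa$ is
a smooth diffeomorphism from $[0,2]$ onto $[\kappa(2),1]$. On the latter interval define
\[
 \tau(p)=1-\tfrac12\big(\kappa^{-1}(p)\big)^2 .
\]
This function is smooth and nondecreasing, and $\tau'(\kappa(2))>0$. Fix an extension to a
nondecreasing $C^3$ function on $[0,1]$. It depends only on $r,K,R$. For a unit vector $x$
and $q\in\mathbb B^d$ we have $\|T(x)-T(q)\|^2=2-2\ip xq$, and hence
$\ip xq=\tau(\K(x,q))$.

\textbf{The profiles:} Put $x_i=w_i/\|w_i\|$, or any unit vector if $w_i=0$, and let
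\[
 \varphi_i(p)=a_i\,\sigma(\|w_i\|\tau(p)+b_i).
\]
Then $f(q)=\sum_i\varphi_i(\K(x_i,q))$ exactly. In case (a),
\[
 \|\varphi_i\|_{[1]}\le|a_i|\big(|b_i|+\|w_i\|(|\tau(0)|+\|\tau'\|_\infty)\big),
\]
so $B_1\le CB$. In case (b), $\varphi_i'$ equals $a_i\|w_i\|\tau'$ times a nondecreasing
indicator function, almost everywhere. Therefore
$\TV(\varphi_i')\le|a_i|\|w_i\|(\TV(\tau')+\|\tau'\|_\infty)$ and $B_2\le CB$. In case (c),
the chain rule bounds the first three derivatives of $\varphi_i$ by
$C|a_i|(1+\|w_i\|^3)$. Also $|\varphi_i(0)|\le C|a_i|(1+|b_i|+\|w_i\|)$, so $B_3\le CB'$.

\textbf{The parameters:} If $L<100t$, the zero table works, because $|f|\le B$ in (a) and
(b), and $|f|\le CB'$ in (c). Otherwise apply Theorem~\ref{thm:sum} as follows.
\begin{itemize}
\item In (a), take $m=\lceil\sqrt{L/t}\,\rceil$ and the largest $n$ with $m(2n+1)\le L$.
Then $n\ge1$ and $n=\Omega(\sqrt{Lt})$.
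\item In (b), take the largest $J$ with $(J+3)4^J\le L$. Then $4^{-J}\le4(J+4)/L$ and
$J\le\log_4L$.
\item In (c), take the largest $J$ with $4\cdot8^J\le L$. Then $8^{-J}\le32/L$.
\end{itemize}
Substitution gives the stated bounds. In (b) and (c) these choices are valid whenever
$L\ge4$. There we use the zero table only for $L<4$, so the sketch does not depend on $t$.

\textbf{Uniformity:} On the unit sphere of $\R^{d+1}$, the value
$\lfloor(\ip ax+b)/r\rfloor$ is determined by membership in at most $2\|a\|/r+1$ halfspaces.
So all hash values are determined by $M$ halfspaces, where
$\E M\le LK(2\sqrt{d+1}/r+1)$. These halfspaces produce at most
$\sum_{i\le d+1}\binom Mi\le(M+1)^{d+1}$ membership patterns. By Jensen's inequality,
\[
 \E\log\Pi\le(d+1)\log(1+\E M)\le Cd\log(2dL).
\]
Now use the last statement of Theorem~\ref{thm:sum}, choosing parameters as above for the
new value of $t$.
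\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}
\begin{proof}
We use induction on $D$. All functions in $\mathcal N_D$ are bounded by one, so the zero
table handles $L<4$. For $D=0$, apply Theorem~\ref{thm:net}(c) with $\sigma(u)=u$ and
integrate the tail bound.

Iterated readouts support two operations. First, multiplying a table by a real number
multiplies the output by that number. So one mean node forms any linear combination of
readouts on disjoint rows, with the coefficients absorbed into the tables. Second, let a
readout have output $Y$, and let $M$ be the largest absolute entry of its table. Then
$|Y|\le M$, so $Y_+=\operatorname{median}(Y,0,M)$. This costs two constant rows and one
median. In both operations the tree does not depend on the table.

Let $D\ge1$ and $f\in\mathcal N_D$. Write $f=\E[s\,g_+]$ for a random pair
$(s,g)\in\{\pm1\}\times\mathcal N_{D-1}$, giving any leftover probability to $g=0$. Take the
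largest $J$ with $4(J+1)2^J\le L$, and put $A=\max(1,C_{D-1})(J+1)^{2D-2}$. By induction,
for $0\le j\le J$ there is a readout $Y_j$ for $g$ with at most $2^j$ rows and
\[
 \E\big[(Y_j-g(q))^2\mid s,g\big]\le A2^{-j}.
\]
Its tree does not depend on $g$. Define
\[
 \Gamma_0=s(Y_0)_+,\qquad \Gamma_j=s(Y_j)_+-s(Y_{j-1})_+\quad(j\ge1),
\]
where the two readouts in $\Gamma_j$ share $(s,g)$ but use separate rows. The ReLU is
$1$-Lipschitz, so $\E\Gamma_j^2\le6A2^{-j}$ for $j\ge1$. Also
$\E\Gamma_0^2\le2A+2\le6A$.

Let $Z$ be the sum over $j$ of the average of $2^{J-j}$ copies of $\Gamma_j$, with all
copies independent. Each level uses at most $4\cdot2^J$ rows, so $Z$ uses at most $L$.
Expectations telescope, which gives $(\E Z-f(q))^2\le A2^{-J}$. Independence gives
$\operatorname{Var}Z\le6(J+1)A2^{-J}$. Finally, $2^{-J}\le8(J+2)/L$ and $J\le\log_2L$, so
\[
 \E(Z-f(q))^2\le\frac{56A(J+1)(J+2)}L\le C_D\frac{\log^{2D}(2L)}L .\qedhere
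\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}
\begin{proof}
Let $n=\lceil\eps^{-2}\rceil\le d$, and identify $u\in\{\pm1\}^n$ with the unit vector
$(u/\sqrt n,0)$. Draw the hash functions once, and then draw each $S_u$ from its conditional
law. The random matrix $F(u,v)=F_u(v)$ has rank at most $LR$, because its rows lie in the
span of the functions $\mathbf 1[h_l(\cdot)=y]$.

For $I\subseteq[n]$ let $\chi_I(u)=\prod_{i\in I}u_i$ and
\[
 \widehat F_I=4^{-n}\sum_{u,v}F(u,v)\chi_I(u)\chi_I(v).
\]
These numbers are the diagonal entries of $2^{-n}F$ in an orthonormal basis. Their absolute
sum is at most the trace norm, which is at most $\sqrt{LR}$ times the Frobenius norm. Taking
expectations gives
\[
 \sum_I|\E\widehat F_I|\le\sqrt{LR}\,\Big(4^{-n}\sum_{u,v}\E F(u,v)^2\Big)^{1/2}
 \le A\sqrt{LR}.
\]

For $|\rho|\le1$, let $(u,v)$ have density $\prod_i(1+\rho u_iv_i)$ with respect to the
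uniform law, independently of $F$. Expanding the product shows that
\[
 P(\rho):=\E F(u,v)=\sum_I\rho^{|I|}\,\E\widehat F_I .
\]
The normalized inner product $n^{-1}\sum_iu_iv_i$ has mean $\rho$ and variance at most
$1/n$. Hence $|P(\rho)-\rho_+|\le\eps+n^{-1/2}\le2\eps$. The truncation of $P$ at degree $k$
therefore approximates $\rho_+$ on $[-\frac12,\frac12]$ within $2\eps+2^{-k}A\sqrt{LR}$.

By Bernstein's theorem on $|x|$~\cite{Bern}, there is an absolute $c_0>0$ such that, for all
$k\ge1$, every polynomial of degree at most $k$ differs from $\rho_+$ by at least $c_0/k$
somewhere on this interval. Take $k=\lfloor c_0/(3\eps)\rfloor$. Then
$A\sqrt{LR}\ge\eps2^k$, and the claim follows for a small enough $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}
\begin{proof}
Let $u,v$ be uniform in $\{\pm1\}^d$, with the pairs $(u_i,v_i)$ independent. Let
$\E u_iv_i=0$ under $P_0$, and $\E u_iv_i=\rho=5\eps$ under $P_1$. Put $w=u/\sqrt d$ and
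$q=v/\sqrt d$. Let $H$ denote the hash functions, which are independent of $(u,v)$, and let
$M=(h_1(q),\dots,h_L(q))$.

By Hoeffding's inequality, $\ip wq\le\eps$ under $P_0$ and $\ip wq\ge4\eps$ under $P_1$, each
with probability at least $1-\delta$. Comparing the estimate with
$\sigma(\eps)+\frac32\gamma\eps$ therefore distinguishes the two laws from $(u,H,M)$, with
both error probabilities at most $2\delta$. Let $\mathsf D$ be the relative entropy of the
law of $(u,H,M)$ under $P_1$ with respect to its law under $P_0$. Data processing and
$\delta\le1/8$ give
\[
 \mathsf D\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}
 \ge\frac12\log\frac3{8\delta}\ge\frac14\log\frac1\delta .
\]

Under $P_0$, the vector $u$ is independent of $(H,M)$, and both have the same marginal laws
as under $P_1$. So $\mathsf D=I(M;u\mid H)$, computed under $P_1$. The strong data
processing inequality for independent $\rho$-correlated uniform bits states that
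$I(M;u)\le\rho^2I(M;v)$ whenever $M-v-u$ is a Markov chain (\cite{AG}; see
also~\cite[Section~3.2]{HLPS}). Applying it for each value of $H$ gives
\[
 \tfrac14\log(1/\delta)\le\mathsf D\le\rho^2I(M;v\mid H)\le25\,\eps^2L\log R .\qedhere
\]
\end{proof}

\end{document}
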